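\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}_2}

\begin{document}
\title{The Trapping Redundancy of Linear Block Codes\\ Beyond the Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $(a,b)$ trapping redundancy of a binary linear $[n,k,d]$ code is the least number of rows in a parity-check matrix under which every vector of weight $a$ has a syndrome of weight at least $b$. The best known general estimate, due to Tsunoda and Fujiwara, is a first-moment bound. For $a<d$ we prove a bound that is never weaker and that improves the leading term. If $a$, $d-a$ and $b$ grow linearly with $n$, and $a/n$ tends to a limit below $1/2$, it saves a linear number of rows for every family of codes, unless the first-moment bound is already $n-k+o(n)$. For odd $a\le d/2$ we replace the factor $\binom na$ in the union bound by one that depends only on $k$ and $a$, at the cost of replacing $b$ by $a+b$. We also show that the trapping redundancy equals $n-k$ when $b\le\min\{a,d-a\}$, and that the elementary trapping redundancy equals $n-k$ for all $b$ when $a\ge5$ and $d\ge11$.
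\end{abstract}

\textbf{Index Terms} Gilbert--Varshamov Bound, Parity-Check Matrices, Probabilistic Method, Trapping Redundancy, Trapping Sets.

\section{Introduction}

The error floor of an iterative decoder is tied to trapping sets, which are small sets of variables that violate few checks~\cite{mackay,richardson}. Such sets belong to the parity-check matrix and not to the code, so they can be removed by changing or adding rows. By analogy with the stopping redundancy~\cite{schwartz}, L\"andner, Hehn, Milenkovic and Huber~\cite{lhmh} defined the trapping redundancy $T_{a,b}(\C)$ to count the rows needed. They estimated it by applying the Lov\'asz Local Lemma to randomly chosen dual codewords. Tsunoda and Fujiwara~\cite{tf} found a gap in that argument and proved a bound by the first-moment method with alteration, which is the strongest general bound known to us. When all parameters are proportional to $n$, both arguments lead to the same condition of Gilbert--Varshamov type on the number of random rows. For ordinary binary codes, the known improvements of this type of condition are polynomial factors~\cite{gaborit,saglam,yuan}, and a gain of that size would save only $O(\log n)$ rows here.

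This paper makes three contributions. First, we improve the condition by an exponential factor for every code, when $a$, $d-a$ and $b$ are proportional to $n$ and $\lim a/n<1/2$. The number of rows drops by a linear amount, unless it was already $n-k+o(n)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:linear}). Second, for odd $a\le d/2$ we prove a bound in which the length enters only through the unavoidable term $n-k$, and we obtain a partial analogue for $a\equiv2\pmod4$ (Theorem~\ref{thm:odd}). Third, we determine two quantities exactly. The elementary trapping redundancy is $n-k$ for $a\ge5$ and $d\ge11$ (Theorem~\ref{thm:elem}), and $T_{a,b}(\C)=n-k$ for $b\le\min\{a,d-a\}$ (Proposition~\ref{prop:syst}).

The method is to prescribe the matrix on a subspace that has no vector of weight $a$ but has many lighter vectors, and to choose the rest at random. Vectors of weight $a$ in one coset of this subspace then have nearby syndromes, and the whole coset can be treated as one event. Grouping events before taking a union bound is also the idea of Gaborit and Z\'emor~\cite{gaborit}, who use orbits of a cyclic group, and the alteration step is that of~\cite{tf}. Our argument relies on the size being exactly $a$, as in the definition of~\cite{lhmh}. It says nothing new about the minimum distance of codes.

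Section~\ref{sec:def} fixes the terminology and recalls the earlier bounds. Section~\ref{sec:main} contains the new bounds and their asymptotic forms. Section~\ref{sec:comp} compares them with the earlier ones, and shows that the bound of~\cite{lhmh} fails for long Hamming codes. Section~\ref{sec:concl} lists what remains open.

\section{Definitions and Background}\label{sec:def}

\subsection{Trapping Sets and Redundant Matrices}

Throughout, $\C$ is a binary linear $[n,k,d]$ code with $k\ge1$ and redundancy $r=n-k$. Unless stated otherwise, $1\le a\le d-1$ and $b\ge1$. We write $|x|$ for the Hamming weight of $x$, and $x_I$ for its restriction to a set $I$ of coordinates. We put $V(n,s)=\sum_{0\le i\le s}\binom ni$ and $s^+=\max\{s,0\}$, and $h$ denotes the binary entropy function. A parity-check matrix of $\C$ is any matrix with kernel $\C$. As in~\cite{lhmh,tf}, its rows may be dependent or repeated.

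\begin{definition}[\cite{lhmh}]
An $(a,s)$ trapping set of $H$ is the support of a vector $x$ with $|x|=a$ and $|Hx|=s>0$. It is elementary if no row of $H$ has more than two ones on it. The trapping redundancy $T_{a,b}(\C)$ is the least number of rows of a parity-check matrix of $\C$ having no $(a,s)$ trapping set with $s<b$. If only elementary sets are excluded, the least number is written $T^{(e)}_{a,b}(\C)$.
\end{definition}

Both numbers are at least $r$. Since $a<d$, the requirement for $T_{a,b}(\C)$ is that $|Hx|\ge b$ whenever $|x|=a$. Requiring this for all $1\le|x|\le a$ gives the collective trapping redundancy $\overline T_{a,b}(\C)$ of~\cite{tf}.

\subsection{Earlier Bounds}

The main theorem of~\cite{lhmh} asserts that, for $a\le(d-1)/2$,
\begin{equation}\label{eq:lll}
\mathrm e\left(\binom na-\binom{n-a}a\right)V(m,b-1)\le2^m
\quad\Longrightarrow\quad T_{a,b}(\C)\le m+r-1 .
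\end{equation}
Let $D(m)=2^{-m}\sum_q\binom mq(b-q)^+$. Tsunoda and Fujiwara~\cite[Theorem 3.1]{tf} proved that
\begin{equation}\label{eq:tf}
T_{a,b}(\C)\le\overline T_{a,b}(\C)\le\min_m\left\{m+\Big\lfloor D(m)\sum_{u=1}^a\binom nu+\eta(m)\Big\rfloor\right\},
\end{equation}
where $\eta(m)$ is $r$ minus the expected rank of $m$ random dual codewords. The function $D$ is non-increasing and $\eta(m)\ge(r-m)^+$. Hence the right side of~\eqref{eq:tf} is at least
\begin{equation}\label{eq:B}
B_{a,b}=\min_{m\ge r}\left\{m+\Big\lfloor\binom naD(m)\Big\rfloor\right\}.
\end{equation}
We call $B_{a,b}$ the \emph{first-moment bound} and use it as our benchmark.

\section{The Trapping Redundancy: Partly Prescribed Random Matrices}\label{sec:main}

\subsection{The General Bound}

For $0\le t\le m$ define
\[
\Phi_t(m)=2^{-m}\sum_{j=0}^t\binom{n-t}{a-j}\sum_{p=0}^t\sum_{q=0}^{m-t}\binom tp\binom{m-t}q\big(b-q-|p-j|\big)^+ .
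\]
In particular, $\Phi_0(m)=\binom naD(m)$.

\begin{theorem}\label{thm:main}
Let $\C$ be an $[n,k,d]$ code, and let $t$ and $m$ be integers with $0\le t<\min\{a,d-a\}$ and $m\ge n-k$.
\begin{enumerate}
\item $T_{a,b}(\C)\le m+\lfloor\Phi_t(m)\rfloor$, and $\Phi_t(m)\le\Phi_0(m)$.
\item $T_{a,b}(\C)\le m$ whenever there are $\lambda,\mu\in(0,1]$ with
\begin{equation}\label{eq:main}
\frac{(1+\lambda)^n(1+\mu)^m}{\lambda^a\,\mu^{b-1}\,2^m}<\big(1+\min\{\lambda,\mu\}\big)^t .
\end{equation}
\end{enumerate}
\end{theorem}

By the first part, every allowed $t$ gives a bound at least as good as~\eqref{eq:B}, and hence as~\eqref{eq:tf}. The left side of~\eqref{eq:main} is the usual exponential estimate of the union bound $\binom naV(m,b-1)2^{-m}$, so the right side measures the gain. For example, let $a\le d/2$ and $m\ge\max\{r,2b\}$, and take $t=a-1$, $\lambda=a/(n-a)$ and $\mu=b/(m-b)$. Then $m$ rows suffice if
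\[
n\,h(a/n)+m\,h(b/m)-m<(a-1)\log_2\frac1{1-\min\{a/n,\,b/m\}},
\]
whereas the union bound has $0$ on the right.

\begin{IEEEproof}
Call a subspace $U\subseteq\F^n$ \emph{admissible} if $U\cap\C=\{0\}$ and $\C+U$ has no vector of weight $a$. A \emph{class} is a coset of $U$ that contains a vector of weight $a$. The proof rests on the following lemma.

\begin{lemma}\label{lem:random}
Let $U$ be admissible of dimension $t$, let $I$ be an information set of $U$, and let $m\ge r$. Put $E=\F^t\times\{0\}\subset\F^m$. There is a random $m\times n$ parity-check matrix $H$ of $\C$ such that, for each class $X$,
\[
Hx=Y_X+(x_I,0)\qquad\text{for all }x\in X,
\]
where the random vector $Y_X$ is uniform on $\F^m\setminus E$.
\end{lemma}

To prove the lemma, note that $\C+U\ne\F^n$, so $t<r\le m$. The map $u\mapsto(u_I,0)$ is an isomorphism from $U$ onto $E$. Since $U\cap\C=\{0\}$ and $m\ge r$, it extends to a linear map $H_0:\F^n\to\F^m$ with kernel $\C$. Then $H_0^{-1}(E)=\C+U$. Let $G$ be uniform in the group of invertible $m\times m$ matrices that fix $E$ pointwise, and set $H=GH_0$. Extension of bases shows that this group is transitive on $\F^m\setminus E$.

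A class $X$ has a unique member $z$ with $z_I=0$, and $z\notin\C+U$ by admissibility. Therefore $Y_X=Hz$ is uniform on $\F^m\setminus E$. For $x\in X$ we have $x+z\in U$, so $H(x+z)=(x_I,0)$. This proves the lemma.

Write vectors of $\F^m$ as $(y,y')$ with $y\in\F^t$. If a function $F$ satisfies $F(y,y')\le F(y,0)$ for all $y,y'$, then deleting the points of $E$ cannot raise its average. Thus
\begin{equation}\label{eq:mono}
\mathbb E\,F(Y_X)\le2^{-m}\sum_{y,y'}F(y,y').
\end{equation}

Now fix any set $I$ of $t$ coordinates, and let $U$ consist of all vectors supported in $I$. Since $t<d$, we have $U\cap\C=\{0\}$. If $|x|=a$ and $u\in U$, then $0<a-t\le|x+u|\le a+t<d$, so $x+u\notin\C$. Hence $U$ is admissible.

The classes correspond to the vectors $z$ on the other $n-t$ coordinates whose weight is $a-j$ for some $0\le j\le t$. As $x$ runs over the vectors of weight $a$ in such a class, $x_I$ runs over all vectors of weight $j$. So if $Y_X=(y,y')$ with $|y|=p$ and $|y'|=q$, then
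\begin{equation}\label{eq:min}
\min_{x\in X,\ |x|=a}|Hx|=q+|p-j| .
\end{equation}

For the first part, put $\Delta_X=(b-q-|p-j|)^+$. Since $z\notin\C+U$, some $w\in(\C+U)^\perp$ has $w\cdot z=1$. This $w$ is a dual codeword, and $w\cdot x=1$ for every $x\in X$. Appending $\Delta_X$ copies of $w$ therefore repairs the whole class, and it lowers no syndrome weight. By~\eqref{eq:mono}, the integer $\sum_X\Delta_X$ has mean at most $\Phi_t(m)$. For some outcome it is at most $\lfloor\Phi_t(m)\rfloor$, which gives the bound.

To compare with $\Phi_0$, let $Y$ be uniform on all of $\F^m$. Then
\[
\Phi_t(m)=\sum_X\mathbb E\max_{x\in X,\,|x|=a}\big(b-|Y+(x_I,0)|\big)^+
\le\sum_{|x|=a}\mathbb E\big(b-|Y+(x_I,0)|\big)^+=\Phi_0(m).
\]

For the second part, call a class bad if the minimum in~\eqref{eq:min} is at most $b-1$. Put $\nu=\max\{\lambda,\mu\}$. Since $p\le j+|p-j|$ and $\nu\le1$, we have $\nu^p\ge\lambda^j\mu^{|p-j|}$. A bad class thus satisfies
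\[
\lambda^{|z|}\nu^{|y|}\mu^{|y'|}\ge\lambda^a\mu^{q+|p-j|}\ge\lambda^a\mu^{b-1}.
\]
Apply~\eqref{eq:mono} to the indicator of badness, and sum the last inequality over $z$, $y$ and $y'$. The expected number of bad classes is at most
\[
\frac{(1+\lambda)^{n-t}(1+\nu)^t(1+\mu)^{m-t}}{\lambda^a\mu^{b-1}2^m}.
\]
This is the left side of~\eqref{eq:main} divided by its right side. It is less than one, so some outcome has no bad class.
\end{IEEEproof}

\subsection{Sizes Not Divisible by Four}

When $4\nmid a$, a code can avoid the weight $a$ by being even or doubly even; see~\cite{efin} for linear codes that omit one weight. This makes much larger admissible subspaces available.

\begin{theorem}\label{thm:odd}
Let $\C$ be an $[n,k,d]$ code, and let $a\le d/2$ with $4\nmid a$. Put
\[
\kappa=\Big\lceil\frac{3a}{d-a}\Big\rceil\in\{1,2,3\},\qquad
L=\big\lceil2000\,a^{1/3}(k+a)^{2/3}\big\rceil,\qquad \ell=\kappa k+L,
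\]
and
\[
N=\begin{cases}V(\ell,a),&a\text{ odd},\\[2pt]
2\,V\big(\lfloor(n+\ell)/2\rfloor,a\big),&a\equiv2\pmod4 .\end{cases}
\]
If $m\ge n-k$ and $N\cdot V(m,a+b-1)<2^m$, then $T_{a,b}(\C)\le m$.
\end{theorem}

We always have $\ell\le3k+L=O(k+a)$. If $d\ge4a$ and $a=o(k)$, then $\ell=(1+o(1))k$. For odd $a$, the dimension of the code thus takes the place of its length. The constant $2000$ has not been optimized.

\begin{IEEEproof}
We first show that most coordinates can be merged into a few blocks. The successive information sets used here come from the Brouwer--Zimmermann algorithm~\cite{grassl}. Taking parities of random blocks is a known way to sketch Hamming distances~\cite{huang}.

\begin{lemma}\label{lem:blocks}
There are a set $K$ of at most $\kappa k$ coordinates and a partition of the other coordinates into $L$ blocks, some possibly empty, with the following property. Let $U_0$ be the space of vectors that vanish on $K$ and have even weight on every block. Then $|c+u|>a$ for all nonzero $c\in\C$ and all $u\in U_0$.
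\end{lemma}

To prove the lemma, put $g=\lceil3a/\kappa\rceil$, so that $a\le g\le d-a$. For $s=1,\dots,\kappa$, let $K_s$ be an information set of the code obtained from $\C$ by deleting $K_1,\dots,K_{s-1}$. (It is empty if that code is zero.) Let $K$ be the union of the $K_s$ and $J$ its complement. Assign the coordinates of $J$ to the $L$ blocks independently and uniformly. For a vector $v$ on $J$, let $f(v)\in\F^L$ list its parities on the blocks. For $u\in U_0$,
\[
|c+u|\ge|c_K|+|f(c_J)| .
\]
So only nonzero codewords with $|c_K|\le a$ need attention. Such a codeword has weight at most $a/\kappa$ on some $K_s$, and $c_{K_s}$ determines $c_J$. These codewords therefore have at most $M=\kappa V(k,a/\kappa)$ distinct restrictions $v=c_J$.

Fix one such $v$, and let $j\le a$ be the least value of $|c_K|$ over nonzero codewords with $c_J=v$. We bound the probability that $|f(v)|\le a-j$. Put $w=a+g-j$, so that $w\le2g$ and $|v|\ge d-j\ge w$. Reveal the blocks of the ones of $v$ one at a time. At each step the weight of the current parity vector changes by $\pm1$, and from the value $i$ it decreases with probability $i/L$.

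Suppose the final weight is at most $a-j$. Then at least $(w-a+j)/2=g/2$ of the last $w$ steps are decreases. Each of them starts from a weight at most $a-j+w\le3g$. For a given set of $\lceil g/2\rceil$ steps, successive conditioning shows that all of them are decreases from a weight at most $3g$ with probability at most $(3g/L)^{\lceil g/2\rceil}$. Since $3g<L$,
\[
P\{|f(v)|\le a-j\}\le2^{w}(3g/L)^{g/2}\le(48g/L)^{g/2}.
\]
A suitable partition therefore exists if $L>48gM^{2/g}$.

For real $s>0$ and $\theta=s/(k+s)$ we have
\begin{equation}\label{eq:V}
V(k,s)\le\theta^{-s}(1+\theta)^k\le\big(\mathrm e(k+s)/s\big)^s .
\end{equation}
Also $2a/(\kappa g)\le2/3$, and $g\kappa^{2/g}\le9a$ for each of $\kappa=1,2,3$. Hence
\[
48gM^{2/g}\le432\,a\big(3\mathrm e(k+a)/a\big)^{2/3}<L,
\]
which proves the lemma.

By Lemma~\ref{lem:blocks}, every subspace of $U_0$ that has no vector of weight $a$ is admissible. We choose one with at most $N$ classes.

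For odd $a$, take $U=U_0$, whose vectors all have even weight. The class of a vector $x$ of weight $a$ is determined by $(x_K,f(x_J))$. This vector has length at most $\ell$ and weight at most $a$, so there are at most $V(\ell,a)$ classes.

For $a\equiv2\pmod4$, split each block into pairs and at most one single coordinate. There are at least $(n-\ell)/2$ pairs. Let $U'\subseteq U_0$ be spanned by their indicator vectors, and let $U$ consist of the sums of an even number of them. All weights in $U$ are multiples of four. The coset $x+U'$ is determined by the parities of $x$ on the pairs together with its unpaired entries. These form a vector of length at most $(n+\ell)/2$ and weight at most $a$. Since $U$ has index at most two in $U'$, there are at most $N$ classes.

In both cases take $H$ from Lemma~\ref{lem:random}. A vector $x$ of weight $a$ in the class $X$ satisfies $|Hx|\ge|Y_X|-a$. By~\eqref{eq:mono}, the event $|Y_X|\le a+b-1$ has probability at most $V(m,a+b-1)2^{-m}$. By hypothesis, with positive probability it occurs for no class.
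\end{IEEEproof}

\subsection{The Elementary Trapping Redundancy}

The bound of~\cite{lhmh} on $T^{(e)}_{a,b}(\C)$ also has the form $m+r-1$, and it assumes $a\le(d-1)/2$. The next result gives the exact value throughout that range once $a\ge5$.

\begin{theorem}\label{thm:elem}
Every $[n,k,d]$ code with $d\ge11$ has a parity-check matrix with $n-k$ rows and no elementary trapping set of size five or more. Hence $T^{(e)}_{a,b}(\C)=n-k$ for all $5\le a\le n$ and all $b$.
\end{theorem}

\begin{IEEEproof}
Multiply a fixed $r\times n$ parity-check matrix on the left by a uniformly random invertible matrix. Any five columns are independent, so they form a uniformly random $r\times5$ matrix of rank five. The number of such matrices is
\[
\prod_{i=0}^4(2^r-2^i)\ge2^{4r}(2^r-31).
\]
At most $V(5,2)^r=2^{4r}$ of them have only rows of weight at most two. The expected number of sets of five columns with only such rows is therefore at most $\binom n5/(2^r-31)$. This is less than one, because the Hamming bound gives $2^r\ge V(n,5)>\binom n5+31$. So for some outcome every set of five columns has a row with at least three ones. The same then holds for every larger set.
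\end{IEEEproof}

\subsection{A Constructive Bound}

For small $b$ the whole matrix can be prescribed. The argument is the standard relation between systematic syndromes and coset weights, but its consequence is not noted in~\cite{lhmh,tf}.

\begin{proposition}\label{prop:syst}
For every $[n,k,d]$ code and $1\le a<d$,
\[
T_{a,b}(\C)\le\Big\lceil\frac b{\min\{a,d-a\}}\Big\rceil(n-k).
\]
In particular, $T_{a,b}(\C)=n-k$ if $b\le a\le d/2$. For every $a$, this equality fails at $b=a+1$ for the $[2a+1,1,2a+1]$ code.
\end{proposition}

\begin{IEEEproof}
After permuting coordinates, take $H=[\,P\mid I_r\,]$. For $|x|=a$, the vector $x+(0,Hx)$ is a codeword. If it is zero, then $|Hx|=a$. Otherwise $|Hx|\ge d-a$. Stacking copies of $H$ gives the bound.

For the repetition code, split the first $2a$ coordinates into pairs, as in the binormal forms of~\cite{efin}. The vectors with exactly one $1$ in each pair and a $0$ in the last coordinate have weight $a$. They form an affine space of dimension $a$ on which any parity-check matrix is injective. If the matrix has $r=2a$ rows, the image contains a vector that vanishes on $a$ coordinates. That vector has weight at most $a$.
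\end{IEEEproof}

\subsection{Asymptotic Formulas}

\begin{corollary}\label{cor:linear}
Consider any sequence of codes and parameters with $k/n\to R$, $d/n\to\delta$, $a/n\to\alpha$ and $b/n\to\beta$, where $0<\alpha<\min\{\delta,1/2\}$ and $0<\beta<\infty$. Let $\xi>2\beta$ be the solution of $\xi\,(1-h(\beta/\xi))=h(\alpha)$. Put $\rho=\beta/\xi$ and
\[
\gamma=\min\{\alpha,\delta-\alpha\}\cdot\frac{-\log_2\big(1-\min\{\alpha,\rho\}\big)}{1+\log_2(1-\rho)}>0 .
\]
Then
\[
\lim\frac{B_{a,b}}n=\max\{1-R,\ \xi\},\qquad
\limsup\frac{T_{a,b}(\C)}n\le\max\{1-R,\ \xi-\gamma\}.
\]
\end{corollary}

Thus, whenever the first-moment bound calls for a linear number of redundant rows, it exceeds the true value by a linear amount.

\begin{IEEEproof}
The function $\Gamma(x)=x(1-h(\beta/x))$ increases from $0$ to $\infty$ on $[2\beta,\infty)$, so $\xi$ is well defined. For $x>2\beta$ and $m=\lfloor xn\rfloor$, Stirling's formula gives $\Phi_0(m)=2^{n(h(\alpha)-\Gamma(x)+o(1))}$. This is exponentially large for $x<\xi$ and exponentially small for $x>\xi$. Since $\Phi_0$ is non-increasing, the first limit follows.

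Next, use~\eqref{eq:main} with $t=\min\{a,d-a\}-1$, $\lambda=\alpha/(1-\alpha)$, $\mu=\rho/(1-\rho)$ and $m=\lfloor xn\rfloor$, where $x>1-R$. Take logarithms and divide by $n$. The left side tends to
\[
h(\alpha)-\beta\log_2\mu-x\log_2\frac2{1+\mu}=(\xi-x)\big(1+\log_2(1-\rho)\big);
\]
the equality holds because both sides vanish at $x=\xi$ and have the same slope. The right side tends to $\gamma\,(1+\log_2(1-\rho))$. So~\eqref{eq:main} holds for large $n$ whenever $x>\xi-\gamma$.
\end{IEEEproof}

\begin{corollary}\label{cor:odd}
If $a\le d/2$ is odd and $\Lambda=a\ln(2+k/a)$, then
\[
T_{a,b}(\C)\le\max\big\{n-k,\ 2b+O\big(\sqrt{b\Lambda}+\Lambda\big)\big\},
\]
with an absolute implied constant.
\end{corollary}

\begin{IEEEproof}
Let $N$ be as in Theorem~\ref{thm:odd}. By~\eqref{eq:V}, $\ln N=O(\Lambda)$. Put $s=a+b$, and let $m=2s+\Delta$ be an integer with $m\ge r$ and $\Delta\ge2\sqrt{s\ln N}+2\ln N$. Then $\Delta(\Delta-2\ln N)>4s\ln N$, that is, $\Delta^2>2m\ln N$. Hoeffding's inequality gives $V(m,s)2^{-m}\le\mathrm e^{-\Delta^2/(2m)}<1/N$. Theorem~\ref{thm:odd} applies, and $a=O(\Lambda)$.
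\end{IEEEproof}

\begin{example}
Let $b=n$, let $a\sim\sqrt n$ be odd, and let $k\le a\le d/2$. Corollary~\ref{cor:odd} gives $T_{a,b}(\C)\le2n+O(n^{3/4})$. On the other hand, put $m=2n+\lceil n^{3/4}\sqrt{\ln n}\,\rceil$. Using $1-h(1/2-\epsilon)\le4\epsilon^2$, we find
\[
\Phi_0(m)\ge\Big(\frac na\Big)^a\,\frac{2^{-(m-2n+2)^2/m}}{m+1}
=\exp\Big(\Big(\frac{1-\ln2}2+o(1)\Big)\sqrt n\,\ln n\Big).
\]
Hence $B_{a,b}>2n+n^{3/4}\sqrt{\ln n}$ for large $n$. The term beyond $2b$ is reduced by an unbounded factor.
\end{example}

\section{Analytical Comparisons}\label{sec:comp}

\subsection{Hamming Codes}

The gap in the proof of~\eqref{eq:lll} cannot be closed in general, which is why we compare with~\eqref{eq:B}. Take the Hamming code of redundancy $r$, with $a=1$, $b=3$ and $m=6$. Since $22\,\mathrm e<64$, the implication~\eqref{eq:lll} would give $T_{1,3}(\C)\le r+5$. The columns of any parity-check matrix of this code are all the nonzero words of a code of dimension $r$. So an $[r+5,r]$ code of minimum distance at least three would exist. The Hamming bound then requires $r+6\le32$, which is false for $r\ge27$.

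\subsection{Codes on the Gilbert--Varshamov Bound}

Table~\ref{tab} concerns any family with $1-R=h(\delta)$ and $a=\lfloor(d-1)/2\rfloor$, the largest size allowed in~\cite{lhmh}. The rows with $b=a$ are exact.

\begin{table}[h]
\centering
\caption{Limiting bounds on $T_{a,b}(\C)/n$, rounded to two decimals.}\label{tab}
\begin{tabular}{|cc|c|c|c|cl|}
\hline
$\delta$&$b$&$1-R$&Claimed in~\cite{lhmh}&First moment&\multicolumn{2}{c|}{This paper}\\
\hline
$0.2$&$a$&$0.72$&$1.65$&$0.93$&$0.72$&Proposition~\ref{prop:syst}\\
$0.2$&$2a$&$0.72$&$1.99$&$1.27$&$1.25$&Corollary~\ref{cor:linear}\\
$0.2$&$3a$&$0.72$&$2.30$&$1.58$&$1.55$&Corollary~\ref{cor:linear}\\
$0.4$&$a$&$0.97$&$2.56$&$1.59$&$0.97$&Proposition~\ref{prop:syst}\\
$0.4$&$2a$&$0.97$&$3.21$&$2.24$&$1.94$&Proposition~\ref{prop:syst}\\
$0.4$&$3a$&$0.97$&$3.80$&$2.83$&$2.73$&Corollary~\ref{cor:linear}\\
\hline
\end{tabular}
\end{table}

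Our results cannot all be recovered by sharpening the collective bound of~\cite{tf}. Suppose that $H$ has $m$ rows and that $|Hx|\ge b$ for all $1\le|x|\le a$. Then the balls of radius $(b-1)/2$ around the vectors $Hx$ with $|x|\le a/2$ are disjoint, so
\[
V(n,a/2)\,V(m,(b-1)/2)\le2^m .
\]
Take $\delta=0.48$ and $a=b=\lfloor d/2\rfloor$. Since $1.07\,(1-h(0.12/1.07))<h(0.12)$, we get $\overline T_{a,b}(\C)>1.07\,n$ for large $n$. By Proposition~\ref{prop:syst}, however, $T_{a,b}(\C)=n-k<n$.

\subsection{Projective Geometry Codes}

The type-I codes of $\mathrm{PG}(2,16)$ and $\mathrm{PG}(2,32)$ have redundancies $82$ and $244$, and minimum distances $18$ and $34$~\cite{kou}. For these codes, \cite{lhmh} lists the bounds $T^{(e)}_{8,80}\le161$ and $T^{(e)}_{16,288}\le531$, respectively. By Theorem~\ref{thm:elem}, the true values are $82$ and $244$.

\section{Conclusions}\label{sec:concl}

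Prescribing a parity-check matrix on an admissible subspace improves the first-moment bound on the trapping redundancy. In the linear regime of Corollary~\ref{cor:linear}, the improvement is in the leading term for every code, unless that term is already $n-k$. For $b>a$ we have no general matching lower bound, and the gain from~\eqref{eq:main} is negligible when $a=o(\sqrt n)$. It would be of interest to find an analogue of Theorem~\ref{thm:odd} for multiples of four. As in~\cite{lhmh,tf}, the matrices obtained need not be sparse.

\end{document}
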